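# Iterated Supervised Principal Components Attain the Best Polynomial-Time Risk in Rare and Weak Factor Models, Assuming Partite Hypergraph Planted Clique

Claude

*Autonomous unpublished manuscript*

Supervised principal components can fail when an outcome depends on several latent factors, or depends on them nonlinearly. We ask what any efficient method can achieve in that situation. Our model has a fixed number of sub-Gaussian factors, an arbitrary fixed joint law of factors and outcome, random loadings at the limit of individual detectability, and independent Gaussian noise of known variance. An explicit recursion defines a subspace of reachable factors. We show that an iterated, stratified version of supervised principal components predicts asymptotically as well as an oracle that observes this subspace. Under the partite hypergraph planted clique conjecture for circuits, and outside a null set of critical parameters, no polynomial-time method does better, even if it knows the model. This determines the limiting risk, including the constant in every sample-size threshold.

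KEY WORDS: Average-case reduction; Feature screening; Interaction; Latent factor model; Phase transition.

## 1. INTRODUCTION

Suppose that an outcome $Y$ is to be predicted from $p$ features measured on $N\ll p$ individuals, and that a few unobserved factors drive both. We call the features genes. Bair, Hastie, Paul, and Tibshirani (2006) proposed keeping the genes most associated with $Y$ and regressing on their principal components. With several factors, their consistency theory needs a condition, A3, under which essentially all important genes are marginally correlated with $Y$. They asked when the important features can and cannot be isolated, what to do about predictors that matter only jointly, and what happens when the response is nonlinear in the factors.

To see the difficulty, consider two pathways with activities $U_1,U_2\in\{-1,1\}$, and a binary outcome with a main effect of $U_1$ and an interaction $U_1U_2$. Every gene of the second pathway is independent of $Y$, so screening misses it. Once $U_1$ has been estimated, however, we can screen again against $YU_1$. Without the main effect there is no such starting point, although exhaustive search can still find both pathways.

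This article shows that such chains of screening steps account for everything that can be learned efficiently, provided that a planted clique conjecture holds. We obtain the exact limiting risk for an arbitrary relation between factors and outcome, in a model with weak random loadings and isotropic Gaussian noise.

When the only factor is an observed class label, the rare and weak phase boundary is known (Donoho and Jin 2008; Ingster, Pouet, and Tsybakov 2009; Fan, Jin, and Yao 2013). Azar and Nadler (2024) studied screening followed by principal components for one partially labeled binary factor, and left a gap between their algorithm and their low-degree lower bound. Ding and McDonald (2017), Piironen and Vehtari (2018), and Giglio, Xiu, and Zhang (2025) extended or iterated linear screening. Staircase conditions related to our recursion occur in multi-index models with isotropic features (Abbe, Boix-Adserà, and Misiakiewicz 2022; Troiani et al. 2024), where the lower bounds concern restricted classes of algorithms. We know of no earlier determination of the polynomial-time risk for several factors with a general outcome.

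Our lower bound is a reduction, in the line begun by Berthet and Rigollet (2013). It uses the conversion of bits to Gaussians of Ma and Wu (2015), and the hypergraph unfolding and dense rotations of Brennan and Bresler (2020). We add rotations whose entries are drawn from posterior laws. We remove their means by revealing a sequence of Gaussian observations, an idea akin to stochastic localization (Eldan 2013).

Section 2 describes the procedure and the model. Section 3 states the results, and Section 4 works through examples. Section 5 gives the proofs, and Section 6 discusses limitations. The Appendix contains the hypergraph construction and one remaining proof.

## 2. ITERATED SUPERVISED PRINCIPAL COMPONENTS

### 2.1 Description

We change the original method in two ways. Genes are scored against nonlinear functions of the outcome and of the components already found. The scores are then used to divide the genes into strata, with a separate principal components analysis in each.

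The procedure needs the number $M$ of factors and the noise variance, which we take to be 1. The outcome may be a vector, such as a follow-up time and a censoring indicator. The quantity to be predicted is an observed function $\psi(Y)\in[0,1]$. Let $\phi_1,\phi_2,\dots$ enumerate the sines and cosines of linear forms in $(y,u)$, $u\in\mathbb R^M$, with rational coefficients.

To avoid selection bias we randomize the $N\times p$ training matrix $\mathbf X$, as in Rasines and Young (2023). Put $\tau^2=\log p$, $\tau_2=\tau_3=\tau$, and $\tau_1^{-2}=1-2\tau^{-2}$. Draw independent matrices $\mathbf E_k$ with iid $\mathrm N(0,\tau_k^2)$ entries, and set

$$\mathbf X^{(k)}=\mathbf X+\mathbf E_k-\sum_{l=1}^3\tau_l^{-2}\mathbf E_l,\qquad k=1,2,3.$$

If $\mathbf X$ is a signal plus standard Gaussian noise, these copies have the same signal and independent noises of variances $\tau_k^2$.

Divide the genes into $M$ folds of nearly equal size, and start from $\hat U_i=0\in\mathbb R^M$. Round $\ell=1,\dots,M$ uses only fold $\ell$ and has four steps.

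1. For each $m\le\log\log p$, take an $N\times m$ matrix $\mathbf H$ with orthonormal columns whose span contains the vectors $(\phi_l(Y_i,\hat U_i))_{i\le N}$, $l\le m$, and is chosen as a function of them. Give gene $j$ the score $z_j=\mathbf H^T\mathbf x_j^{(1)}/(\tau_1\sqrt{2\log p})$.
2. For each $m$, cut $[-m,m)^m$ into cubes of side $m^{-2}$. The genes with scores in one cube form a stratum.
3. In each stratum compute the first $M$ right singular vectors of $\mathbf X^{(2)}$, or all of them if there are fewer. Pad them with 0's and pool them over all strata. Let $\mathbf V$ be an orthonormal basis of their span.
4. Compute the singular value decomposition $\mathbf X^{(3)}\mathbf V=\sum_kd_k\mathbf u_k\mathbf v_k^T$. Let the $k$th column of the $p\times M$ matrix $\Theta$ be $\sqrt N\mathbf V\mathbf v_k/d_k$ if $d_k\ge\sqrt N\log p$, and 0 otherwise. The new $\hat U_i$ are the rows of $\hat{\mathbf U}=\mathbf X^{(3)}\Theta$.

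After the last round, regress $\psi(Y_i)$ on $\hat U_i$ by least squares over functions $h:\mathbb R^M\to[0,1]$ with Lipschitz constant at most $\log\log p$. For a new feature vector $X_0$, predict $\hat h(\Theta^TX_0)$.

There are $p^{o(1)}$ strata, and the final regression is a convex program in $N$ variables. The procedure therefore takes polynomial time in the usual real-arithmetic accounting.

### 2.2 The Latent Factor Model

Let $(U_i,Y_i)$, $i=0,\dots,N$, be iid copies of $(U,Y)$, with individual 0 as the test case. The vector $U\in\mathbb R^M$ is sub-Gaussian, with mean 0 and identity covariance. The law of $(U,Y)$ is fixed and otherwise arbitrary. The features are

$$X_{ij}=a\,T_j^TU_i+W_{ij},\tag{1}$$

where the $W_{ij}$ are iid $\mathrm N(0,1)$. The loadings $T_j\in\mathbb R^M$ are iid from a finite mixture

$$\Pi=\sum_g\frac{p_g}{p}\,\Pi_g,\qquad p_g=p^{b_g+o(1)},\quad b_g\in[0,1].$$

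Each $\Pi_g$ is fixed and compactly supported. Null genes correspond to a point mass at 0. The individuals, loadings, and noise are independent. Write $\mathcal T$ for the union of the supports, and

$$b(t)=\max\{b_g:t\in\operatorname{supp}\Pi_g\}.$$

Except in Theorem 3, we assume that as $p\to\infty$,

$$N=p^{\alpha+o(1)},\quad 0<\alpha<1,\qquad \frac{Na^2}{2\log p}\to r\in(0,\infty).\tag{2}$$

This is the scale at which a single gene becomes detectable.

The risk of a predictor $f$ is $\mathrm E(\psi(Y_0)-f)^2$, averaged over everything. For a subspace $L\subset\mathbb R^M$ with projector $P_L$, put

$$R(L)=\mathrm E\operatorname{var}(\psi(Y)\mid P_LU),\qquad \Gamma(L)=\operatorname{cov}\big(\mathrm E[U\mid Y,P_LU]\big).$$

Thus $R(L)$ is the risk of an oracle that observes the factors in $L$. The matrix $\Gamma(L)$ increases with $L$, and $\Gamma(\{0\})$ is the inverse regression matrix of Li (1991).

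### 2.3 The Reachable Factors

For positive semidefinite $\Gamma$, write $|x|_\Gamma^2=x^T\Gamma x$. For $t\in\mathcal T$ define

$$q(t,\Gamma)=2b(t)+\min_\nu\Big\{|t-\mathrm E_\nu T|_\Gamma^2+\mathrm E_\nu\big[|t-T|_\Gamma^2-b(T)\big]\Big\},\tag{3}$$

where $\nu$ ranges over probability laws on $\mathcal T$.

As Lemmas 1 and 3 explain, $p^{q}$ is roughly the largest value of $k^2/n$ over strata with $n$ genes, $k$ of which have loading near $t$. These genes produce a spike of size $a^2k$. Principal components resolves it when $a^2k\gg\sqrt{n/N}$, which corresponds to $q>\alpha$. We therefore set

$$L_0=\{0\},\qquad L_{\ell+1}=\operatorname{span}\{t\in\mathcal T:q(t,r\Gamma(L_\ell))>\alpha\}.\tag{4}$$

Because $q$ is nondecreasing in $\Gamma$, the subspaces increase, and $L_*=L_M$ is a fixed point. Call $(\alpha,r)$ *noncritical* if

$$\sup_{t\in\mathcal T\setminus L_*}q(t,r\Gamma(L_*))<\alpha,\tag{5}$$

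with $\sup\emptyset=-\infty$.

For each $r$, at most $M$ values of $\alpha$ are critical. Indeed, $L_*$ is nonincreasing in $\alpha$, so it is constant on each of at most $M+1$ intervals. Unless $\alpha$ is a left endpoint, some $\alpha'<\alpha$ has the same $L_*$, and the supremum in (5) is at most $\alpha'$.

## 3. OPTIMALITY OF THE PROCEDURE

The upper bound is unconditional.

**Theorem 1.** Under (1) and (2), the procedure of Section 2.1 has risk at most $R(L_*)+o(1)$.

For the converse, an *efficient predictor* is any polynomial-size randomized circuit that reads the data to polynomially many bits. This includes all polynomial-time algorithms, and the circuit may depend on all parameters of the model. We assume the following.

**Hypothesis HPC.** Fix $s\ge3$ and $c<1/2$. Divide $n$ vertices into $k\le n^c$ known parts of equal size. Under the null, each $s$-subset is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also drawn uniformly from each part, and all $s$-subsets of these vertices are added. Then, for every polynomial-size family of circuits, the two acceptance probabilities differ by $o(1)$.

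This is the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler (2020, conj. 2.3), taken for circuits and vanishing advantage. We use circuits because the conditional laws of $(U,Y)$ need not be computable.

**Theorem 2.** Assume (1), (2), and HPC, and let $(\alpha,r)$ be noncritical. Then every efficient predictor has risk at least $R(L_*)-o(1)$.

For one family of relevant genes and polynomially more samples, the constants disappear and only a qualitative condition remains.

**Theorem 3.** In model (1), let $\Pi=(1-p^{-\beta})\delta_0+p^{-\beta}\Pi_1$, $a^2=p^{-\alpha}$, and $N=p^{\gamma+o(1)}$, where $\alpha,\beta>0$,

$$\alpha+\beta<1,\qquad \alpha<\gamma<2\alpha-(1-2\beta)_+.$$

Let $L_\infty$ be the limit, starting from $\{0\}$, of

$$L\mapsto\operatorname{span}\{t\in\operatorname{supp}\Pi_1:\Gamma(L)t\ne0\}.$$

For a sufficiently large constant $r$, the procedure applied to $\lceil2rp^\alpha\log p\rceil$ of the samples has risk at most $R(L_\infty)+o(1)$. Under HPC, every efficient predictor using all $N$ samples has risk at least $R(L_\infty)-o(1)$.

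In this range, a gene enters the recursion exactly when its conditional mean, given the outcome and the factors already found, is not identically 0. The range includes cases with $o(N)$ relevant genes, as in Bair et al. (2006); one is $(\alpha,\beta,\gamma)=(.3,.6,.5)$.

## 4. EXAMPLES

All statements of computational impossibility in this section assume HPC.

### 4.1 A Main Effect and an Interaction

Suppose that each loading $e_1,\dots,e_M$ has probability $p^{-\beta}$, that the other genes are null, and that $1-2\beta<\alpha<1-\beta$. For diagonal $\Gamma$, the minimum in (3) for $t=e_m$ is attained by a law on $\{0,e_m\}$, since moving mass from another $e_l$ to 0 lowers the objective. With $s=r\Gamma_{mm}$,

$$q(e_m,r\Gamma)=1-\beta+\min_{0\le x\le1}\{sx^2-(\beta-s)x\}.$$

This exceeds $\alpha$ exactly when $s>\rho$, where

$$\rho=\begin{cases}\beta-(1-\alpha)/2&\text{if }\beta\le3(1-\alpha)/4\\ (\sqrt{1-\alpha}-\sqrt{1-\alpha-\beta})^2&\text{otherwise.}\end{cases}$$

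This is the classification boundary cited in Section 1.

Now take independent random signs $U_1,U_2$ and $Y\in\{-1,1\}$, with

$$\mathrm E[Y\mid U]=c_1U_1+c_2U_1U_2,\qquad c_1,c_2>0,\quad c_1+c_2\le1.$$

Bayes's rule gives $\Gamma(\{0\})=\operatorname{diag}(c_1^2,0)$ and $\Gamma(\mathbb Re_1)=\operatorname{diag}(1,c_2^2/(1-c_1^2))$. Put $r_1=\rho/c_1^2$ and $r_2=\max\{r_1,\rho(1-c_1^2)/c_2^2\}$. Applying Theorems 1 and 2 to $\psi=(1+Y)/2$, the best limiting polynomial-time squared error for $Y$ is

$$\begin{cases}1&\text{if }r<r_1\\1-c_1^2&\text{if }r_1<r<r_2\\1-c_1^2-c_2^2&\text{if }r>r_2.\end{cases}$$

If instead $c_1=0$, it equals 1 for every $r$. For large $r$ this obstacle is purely computational.

**Proposition 1.** In this example with $c_1=0$ and $r$ sufficiently large, exhaustive search attains limiting squared error $1-c_2^2$.

### 4.2 The Gaussian Linear Model

Let $(U,Y)$ be jointly Gaussian, in the setting of Theorem 3. For $t\in\mathcal T\setminus L_\infty$, the variable $t^TU$ is uncorrelated with $(Y,P_{L_\infty}U)$. These variables are therefore jointly independent of that pair, and $R(L_\infty)=R(\operatorname{span}\mathcal T)$. No predictor can improve on this risk, so iteration removes the need for A3.

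Bair et al. (2006, sec. 9.4) suggested screening against odd powers of $Y$ instead. This cannot reveal a gene uncorrelated with $Y$, because such a gene is independent of $Y$. The new scores must involve the estimated components.

### 4.3 Correct Selection Is Not Enough

Let $Y=U_1+U_2^2+\varepsilon$ with independent standard Gaussian $U_1,U_2,\varepsilon$, and let $\alpha=.3$. Give about $p^{.9}$ genes the loading $e_1$ and about $p^{.5}$ genes the loading $e_1+e_2$, leaving the rest null. For large $r$, marginal screening selects exactly the non-null genes with probability tending to 1.

However, $\mathrm E[U_2\mid Y,U_1]=0$. Taking $\nu=\delta_{e_1}$ in (3) gives $q(e_1+e_2,r\Gamma(\mathbb Re_1))\le.1$, whereas $q(e_1,\cdot)\ge.8$. Hence $L_*=\mathbb Re_1$ for every $r$. The genes carrying $U_2$ are hidden among other relevant genes, and no efficient method can exploit that factor.

## 5. THEORETICAL RESULTS

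### 5.1 Setup

We write "whp" for "with probability tending to 1," and $\lesssim$ for inequality up to a fixed power of $\log p$. Matrix norms are operator norms unless marked $F$. We use three standard facts.

- An $n_1\times n_2$ standard Gaussian matrix satisfies $\|\mathbf W\|\le\sqrt{n_1}+\sqrt{n_2}+x$ with probability at least $1-2e^{-x^2/2}$. Also $\|\mathbf{WW}^T-n_2I\|\le C(\sqrt{n_1n_2}+n_1)$ with probability at least $1-2e^{-cn_1}$ (Vershynin 2012).
- An $n_1\times n_2$ matrix of polynomial size, with independent centered entries of magnitude $\lesssim1$ and variance at most $v$, has squared norm $\lesssim1+v(n_1+n_2)$. The failure probability can be made any fixed negative power of $p$ (Tropp 2012, thm. 1.6).
- The total variation distance between $\mathrm N(x,I)$ and $\mathrm N(x',I)$ is at most $|x-x'|$.

**Lemma 1.** Let $F$ be any matrix with $F^TF=\Gamma$. Put $w_t(z)=b(t)-|z-Ft|^2$ and $w(z)=\max_{t\in\mathcal T}w_t(z)$. Then

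$$q(t,\Gamma)=\max_z\{2w_t(z)-w(z)\},$$

and the maximum is attained with $|z-Ft|\le1$. Moreover, $q$ is Lipschitz in $\Gamma$, uniformly in $t$.

*Proof.* For $z=Ft+\zeta$,

$$2w_t(z)-w(z)=\min_\nu\mathrm E_\nu\big[2b(t)-b(T)-|\zeta|^2+2\zeta^TF(t-T)+|t-T|_\Gamma^2\big].$$

The expectation is continuous and concave in $\zeta$. It is affine and lower semicontinuous in $\nu$, which ranges over a compact convex set. The minimax theorem (Sion 1958) lets us maximize over $\zeta$ first, and this gives (3). The objective is at most $b(t)-|\zeta|^2$, and at $\zeta=0$ it is at least $b(t)-1$. This locates the maximum. The Lipschitz property follows from (3). ∎

### 5.2 Estimation of the Reachable Factors

In this subsection $\mathbf U$ and $\mathbf T$ have rows $U_1,\dots,U_N$ and $T_1,\dots,T_p$. Let $\mathcal A(L)$ be the compact set of $M\times M$ matrices $A$ such that $A^TA$ is a projector and $AA^Tt=t$ for all $t\in L$.

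We prove by induction that after round $\ell$, the matrix $A=a\mathbf T^T\Theta$ satisfies

$$\operatorname{dist}(A,\mathcal A(L_\ell))\xrightarrow{P}0,\qquad\|\hat{\mathbf U}-\mathbf UA\|\le3\sqrt N/\tau\quad\text{whp}.\tag{6}$$

For $\ell=0$ take $A=0$. Assume (6), put $L=L_\ell$, and consider the next round.

**Lemma 2.** For every $\delta>0$ and every sufficiently large fixed $m$, whp

$$N^{-1}\mathbf U^T\mathbf{HH}^T\mathbf U\succeq\Gamma(L)-\delta I.$$

*Proof.* Let $g=\mathrm E[U\mid Y,P_LU]$ and fix $\eta>0$. For each $A'\in\mathcal A(L)$, $g$ is a function of $(Y,A'^TU)$. By uniqueness of Fourier transforms, the $\phi_l$ have dense span in $L^2$ of any probability law. So some $\mathbb R^M$-valued finite combination $h_{A'}$ of them has $\mathrm E|g-h_{A'}(Y,A'^TU)|^2<\eta^2$.

Surround $A'$ by an open Frobenius ball of radius $\eta/(1+\operatorname{Lip}h_{A'})$. Take a finite subcover of $\mathcal A(L)$, and let $m$ be large enough to include all functions used at its centers. Whp $A$ lies in one of the balls. By (6) and the law of large numbers at the finitely many centers, there is whp a matrix $\mathbf h$, with rows $h_{A'}(Y_i,\hat U_i)$, within $3\eta\sqrt N$ of the matrix with rows $g_i$.

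The columns of $\mathbf h$ lie in the span of $\mathbf H$. Hence

$$\mathbf U^T\mathbf{HH}^T\mathbf U\succeq\mathbf U^T\mathbf h+\mathbf h^T\mathbf U-\mathbf h^T\mathbf h.$$

Because $\mathrm EUg^T=\mathrm Egg^T=\Gamma(L)$, the right side is $N(\Gamma(L)+O(\eta)+o_P(1))$. ∎

**Lemma 3.** Suppose that $q(t,r\Gamma(L))=\alpha+5\epsilon$ with $\epsilon>0$, and fix a sufficiently small $\eta>0$. Whp there is a stratum of size $n$ containing $k$ genes with $|T_j-t|\le\eta$, where

$$k^2/n\ge p^{\alpha+\epsilon}.\tag{7}$$

It can be chosen independently of the noise in the current fold of $\mathbf X^{(2)}$.

*Proof.* Condition on the factors, outcomes, and earlier folds. The scores are then iid, with

$$z_j\mid T_j\sim\mathrm N\Big(FT_j,\frac{I}{2\log p}\Big),\qquad F=\frac{a\mathbf H^T\mathbf U}{\tau_1\sqrt{2\log p}}.$$

By Lemmas 1 and 2, for large fixed $m$ we have whp $\|F\|^2\le r+1$ and $q(t,F^TF)\ge\alpha+4\epsilon$. Let $z^*$ be a maximizer in Lemma 1. Its norm is bounded independently of $m$, so for large $m$ it lies in one of the cubes. That cube has diameter $m^{-3/2}$.

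The conditional density of $z_j$ is $p^{-|z-FT_j|^2+o(1)}$. For small $\eta$ and large $m$, the counts for this cube therefore satisfy

$$\mathrm En\le p^{w(z^*)+\epsilon/2},\qquad\mathrm Ek\ge p^{w_t(z^*)-\epsilon/2}.$$

Since $w_t\ge2w_t-w$, the second mean diverges. Markov's inequality and binomial concentration give $n\le p^{w(z^*)+\epsilon}$ and $k\ge p^{w_t(z^*)-\epsilon}$ whp. This proves (7). ∎

**Lemma 4.** Whp the span of the first $M$ right singular vectors of this stratum contains a vector $\theta$ with

$$|\theta|\le p^{-\epsilon/10},\qquad|a\mathbf T^T\theta-t|\le\eta+o(1).\tag{8}$$

*Proof.* Write the stratum's data as $\mathbf Z=\mathbf U\Lambda^T+\tau\mathbf W$, where $\Lambda$ has rows $aT_j$. Put $\Sigma=\Lambda^T\Lambda$, and let $\bar t$ be the average of the $k$ loadings near $t$. Then $\Sigma\succeq a^2k\,\bar t\bar t^T$.

Set $\kappa=1+\sqrt{n/N}$ and $\lambda=p^{\epsilon/4}\kappa$. By (7) and $k\le n$, we have $a^2k\ge p^{\epsilon/2-o(1)}\kappa$. Let $P_+$ project on the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. For $x=\bar t-P_+\bar t$,

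$$\lambda|x|^2\ge x^T\Sigma x\ge a^2k|x|^4,$$

so $x\to0$.

Write $\Lambda=O\Sigma^{1/2}$, where $O$ has $M$ orthonormal columns, and put $G=\mathbf ZO=\mathbf U\Sigma^{1/2}+\tau\mathbf WO$. The sample second-moment matrix of $(\mathbf U,\mathbf WO)$ tends to the identity. Thus whp

$$G^TG\succeq\tfrac N2(\Sigma+\tau^2I),\qquad\mathbf{ZZ}^T=GG^T+\tau^2(n-M)I+E,\qquad\|E\|\lesssim N\kappa.$$

Let $Q$ project on the first $M$ left singular vectors of $\mathbf Z$. Weyl's inequality gives $\|(I-Q)(GG^T+E)\|\le\|E\|$, so $\|(I-Q)GG^T\|\le2\|E\|$. Since $G\Sigma G^T\preceq(2/N)(GG^T)^2$,

$$\|\Sigma^{1/2}G^T(I-Q)\|\lesssim\sqrt N\kappa.\tag{9}$$

Define $\zeta=\Sigma^{-1/2}P_+\bar t$, with the inverse taken on the range of $P_+$. Put $y=G(G^TG)^{-1}\zeta$ and $\theta=\mathbf Z^TQy$. Then $\theta$ is in the required span, $G^Ty=\zeta$, $|\zeta|^2\lesssim1/\lambda$, and $|y|^2\lesssim1/(N\lambda^2)$. Now

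$$\Lambda^T\theta=P_+\bar t-\Sigma^{1/2}G^T(I-Q)y,$$

and by (9) the last term has norm $\lesssim\kappa/\lambda=p^{-\epsilon/4}$. Finally,

$$|\theta|^2\le y^T\mathbf{ZZ}^Ty\lesssim\frac1\lambda+\frac{n+N\kappa}{N\lambda^2}\lesssim p^{-\epsilon/4}.\qquad∎$$

*Completion of the induction.* The matrix $\mathbf V$ has $p^{o(1)}$ columns and is independent of the third noise copy in its fold. So whp the noise in $\mathbf X^{(3)}\mathbf V$ has norm at most $3\tau\sqrt N$. In particular, at most $M$ singular values pass the cutoff in step 4. Because $\|\Theta\|\le\tau^{-2}$, the second part of (6) follows.

The matrix $\hat{\mathbf U}^T\hat{\mathbf U}/N$ is a projector, and $\mathbf U^T\mathbf U/N\to I$. Hence $A^TA$ is within $o_P(1)$ of a projector.

Choose a basis of $L_{\ell+1}$ from the generating set in (4). For each member $t$, take $\theta$ as in (8). Then $\mathbf X^{(3)}\theta$ is within $(\eta+o_P(1))\sqrt N$ of $\mathbf Ut$. Its projection on the discarded singular vectors has norm at most $\sqrt N(\log p)|\theta|=o(\sqrt N)$. It therefore equals $\hat{\mathbf U}c+o(\sqrt N)$ for a bounded vector $c$. This gives $|t-Ac|\le\eta+o_P(1)$, and so $|AA^Tt-t|\le2\eta+o_P(1)$. Since $\eta$ is arbitrary, compactness yields (6) for $\ell+1$.

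*Proof of Theorem 1.* By (6), replacing $\hat U_i$ by $A^TU_i$ changes the average training loss by $O_P(\log\log p/\tau)$, uniformly in $h$. The same holds for the test loss, since the noise in $\Theta^TX_0$ has mean square at most $M\tau^{-4}$.

Whp $\|A\|\le2$, so the functions $u\mapsto h(A^Tu)$ are $(2\log\log p)$-Lipschitz. On the ball of radius $\log p$, which whp contains every $U_i$, this class has sup-norm metric entropy $\lesssim1$ at each fixed resolution. Hoeffding's inequality makes empirical and population losses uniformly close. The conditional test risk is thus at most

$$\inf_h\mathrm E_{U,Y}(\psi(Y)-h(A^TU))^2+o_P(1).$$

For each $A'\in\mathcal A(L_*)$, the variable $\mathrm E[\psi(Y)\mid P_{L_*}U]$ can be approximated in $L^2$ by a $[0,1]$-valued Lipschitz function of $A'^TU$. A finite subcover, as in Lemma 2, shows that the infimum is at most $R(L_*)+o_P(1)$. The loss is bounded, so we may take expectations. ∎

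### 5.3 A General Lower Bound

For a random matrix $Z$ with rows $Z_j\in\mathbb R^M$, define

$$\omega(Z)=1+\Big(\sum_j(\mathrm E|Z_j|^2)^2\Big)^{1/2}+\sum_j|\mathrm EZ_j|^2.$$

The next lemma is proved in the Appendix. The rows need not be identically distributed.

**Lemma 5.** Fix $\epsilon>0$. There is a problem covered by HPC, of size polynomial in $p$, with the following property. Let $Z,Z'$ be independent matrices, each with at most $p^2$ independent rows of norm at most $(\log p)^2$. Suppose that

$$c^2\omega(Z)\omega(Z')\le p^{-\epsilon}.$$

Then a random affine function of the hyperedge indicators, drawn independently of them, produces a standard Gaussian matrix $\mathbf W$ under the null and $cZZ'^T+\mathbf W$ under the alternative. The total variation errors are $o(1)$, uniformly over such laws.

The term $\sum_j|\mathrm EZ_j|^2$ prevents us from applying this lemma directly, because the outcome gives the loadings nonzero posterior means. The following proof removes those means.

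From here on, matrices include the test row. Fix a subspace $L$ and $\delta\in(0,1)$. Let $\bar{\mathbf U}$ have rows $\bar U_0=P_LU_0$ and $\bar U_i=\mathrm E[U_i\mid Y_i,P_LU_i]$ for $i\ge1$. With $\mathbf W_0,\mathbf W_1,\dots,\mathbf W_*$ denoting independent standard Gaussian matrices, define

$$D_0=a\bar{\mathbf U}\mathbf T^T+\sqrt{1-\delta}\,\mathbf W_0,\qquad\pi_j=\mathrm P(T_j\notin L\mid\bar{\mathbf U},D_0).$$

**Proposition 2.** Assume (1), HPC, $N<p^2$, and $Na^2\ge1$. Suppose that for some $\epsilon>0$, whp

$$Na^4\Big(1+\sum_j\pi_j^2\Big)\le p^{-\epsilon}.\tag{10}$$

Then every efficient predictor has risk at least $R(L)-o(1)$.

*Proof. Decomposition.* Let $S_j=(I-P_L)T_j$ and $\xi=(I-P_L)U_0$. Put $\Delta_0=0$ and $\Delta_i=U_i-\bar U_i\in L^\perp$ for $i\ge1$. If $e_0$ marks the test row, then

$$\mathbf X=a\bar{\mathbf U}\mathbf T^T+a(\Delta+e_0\xi^T)S^T+\mathbf W.$$

Replace $\Delta_i$ by $\Delta_i1\{|\Delta_i|\le\log p\}$, recentered given $(Y_i,P_LU_i)$. By sub-Gaussianity, the expected squared Frobenius change in the signal tends to 0. So the joint law of features and outcomes changes by $o(1)$ in total variation. We keep the name $\Delta$.

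*Removing the means.* Let $\mathcal G_0$ be generated by $D_0$, $P_LU_0$, and $(Y_i,P_LU_i)_{i\ge1}$. Put $J=\lceil1/\epsilon\rceil$, $\sigma^2=\delta/(2J+1)$, and $s_0=v_0=0$. For $h=1,\dots,J$, define successively

$$\begin{aligned}s_h&=\mathrm E[S\mid\mathcal G_{2h-2}],&D_{2h-1}&=a(\Delta-v_{h-1})(s_h-s_{h-1})^T+\sigma\mathbf W_{2h-1},\\v_h&=\mathrm E[\Delta\mid\mathcal G_{2h-1}],&D_{2h}&=a(v_h-v_{h-1})(S-s_h)^T+\sigma\mathbf W_{2h},\end{aligned}$$

where $\mathcal G_l$ adds $D_l$ to $\mathcal G_{l-1}$. Also put $s_{J+1}=\mathrm E[S\mid\mathcal G_{2J}]$.

Row $i$ of an odd $D_l$ is a Gaussian observation of $\Delta_i$ alone, with known coefficients. Column $j$ of an even $D_l$ is such an observation of $T_j$ alone. By induction, the variables $\Delta_1,\dots,\Delta_N$, $T_1,\dots,T_p$, and $(U_0,Y_0)$ are independent given each $\mathcal G_l$. The conditional law of $(U_0,Y_0)$ remains its law given $P_LU_0$.

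The signals telescope, and the noise variances add to 1. With $Z=\Delta-v_J+e_0\xi^T$ and $Z'=S-s_J$, we may therefore represent the data as

$$\mathbf X=\sum_{l=0}^{2J}D_l+a\,e_0\xi^Ts_J^T+\big(aZZ'^T+\sigma\mathbf W_*\big).\tag{11}$$

*Contraction.* Consider a vector $x$ with $|x|\lesssim1$, observed as $y=Bx+\sigma w$, where $w$ is standard Gaussian and $\|B\|_F$ is polynomially small. With probability at least $1-p^{-10}$, we have $|B^Ty|\lesssim\|B\|_F$. The log-likelihood $(x^TB^Ty-|Bx|^2/2)/\sigma^2$ then has magnitude $\lesssim\|B\|_F$ throughout the support. Consequently

$$\Big|\frac{d\,\text{posterior}}{d\,\text{prior}}-1\Big|\lesssim\|B\|_F.\tag{12}$$

A union bound lets us use (12) for all rows, columns, and steps.

Let $\kappa=\sqrt Na^2(1+|\pi|)$, where $\pi=(\pi_j)$. On (10), $\kappa\lesssim p^{-\epsilon/2}$. We claim that whp, for all $j$ and $h\le J+1$,

$$|s_{h,j}-s_{h-1,j}|\lesssim\kappa^{h-1}\pi_j,\qquad\mathrm P(T_j\notin L\mid\mathcal G_{2h-2})\lesssim\pi_j.\tag{13}$$

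For $h=1$ this holds because $S_j$ is bounded and vanishes when $T_j\in L$. Suppose that it holds for $h$. The coefficient matrix in $D_{2h-1}$ has Frobenius norm $\lesssim a\kappa^{h-1}|\pi|\le\kappa^h$. By (12),

$$\|v_h-v_{h-1}\|_F\lesssim\sqrt Na\kappa^{h-1}|\pi|.$$

So the coefficient matrix in $D_{2h}$ has Frobenius norm $\lesssim\kappa^h$. By (12) again, the mean of $S_j$ moves by $\lesssim\kappa^h\pi_j$, and the probability of $T_j\notin L$ at most doubles. This proves (13).

Now condition on $\mathcal G_{2J}$ and $(U_0,Y_0)$. Whp $|\xi|\le\log p$, so the rows of $Z$ have norm at most $4\log p$, and $\omega(Z)\lesssim\sqrt N$. By (13), $\mathrm E|Z_j'|^2\lesssim\pi_j$ and $\sum_j|\mathrm EZ_j'|^2\lesssim\kappa^{2J}p\lesssim1$. Thus

$$a^2\omega(Z)\omega(Z')\lesssim\kappa,$$

and Lemma 5 applies with $c=a/\sigma$ and $\epsilon/3$ in place of $\epsilon$. The middle term of (11) has norm $\lesssim a|\pi|\le\kappa$. Deleting it costs $o(1)$ in total variation.

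*The test.* Given a hypergraph, independently generate $(U_0,Y_0)$ and the variables defining $\mathcal G_{2J}$. Apply Lemma 5 to the conditional laws of $Z,Z'$, multiply its output by $\sigma$, and add $\sum_lD_l$. On the exceptional events use any output. Run the predictor on these features and $Y_1,\dots,Y_N$, clip its value $f$ to $[0,1]$, and accept with probability $(\psi(Y_0)-f)^2$.

Under the alternative, the acceptance probability is at most the predictor's risk plus $o(1)$. Under the null, up to total variation $o(1)$, the predictor sees only $\mathcal G_{2J}$ and independent noise. The acceptance probability is then at least

$$\mathrm E\operatorname{var}(\psi(Y_0)\mid\mathcal G_{2J})-o(1)=R(L)-o(1).$$

A risk below $R(L)$ by a constant, along a subsequence, would give a constant advantage.

All the random choices are independent of the hypergraph, and the features are affine in its indicators with coefficients that are whp polynomially bounded. Because of the Gaussian noise, rounding the coefficients to polynomially many bits changes the rounded input with probability $o(1)$. Fixing the choices to preserve the advantage gives a polynomial-size circuit, contradicting HPC. ∎

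### 5.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $L=L_*$. We have

$$\tilde\Gamma:=\frac{a^2\bar{\mathbf U}^T\bar{\mathbf U}}{2(1-\delta)\log p}\xrightarrow{P}\frac{r\Gamma(L)}{1-\delta}.$$

By (5) and Lemma 1, we can choose $\delta,\epsilon>0$, with $3\epsilon<\alpha$, such that whp $q(t,\tilde\Gamma)\le\alpha-3\epsilon$ for all $t\in\mathcal T\setminus L$.

Given $\bar{\mathbf U}$, column $j$ of $D_0$ is statistically equivalent to $z_j\sim\mathrm N(FT_j,I/(2\log p))$, where $F=\tilde\Gamma^{1/2}$. Put

$$n(z)=p\int p^{-|z-Ft|^2}\,\Pi(dt),$$

and let $n_1(z)$ be the same integral over $t\notin L$. Then $\pi_j$ has the law of $n_1(z_j)/n(z_j)$, so

$$\mathrm E\Big[\sum_j\pi_j^2\,\Big|\,\bar{\mathbf U}\Big]\lesssim\int\frac{n_1(z)^2}{n(z)}\,dz.$$

Since $n_1\le n$, the region $|z|>2+\max_t|Ft|$ contributes at most $p^{-3+o(1)}$. On the remaining ball, uniformly,

$$n_1(z)\le\sup_{t\notin L}p^{w_t(z)+o(1)},\qquad n(z)\ge p^{w(z)-o(1)}.$$

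The second bound holds because, by compactness, balls of any fixed radius centered in $\operatorname{supp}\Pi_g$ have $\Pi_g$-mass bounded away from 0. By Lemma 1, the integral is at most $p^{\alpha-3\epsilon+o(1)}$. Markov's inequality and $Na^4=p^{-\alpha+o(1)}$ give (10). ∎

*Proof of Theorem 3.* Suppose that $t\in\operatorname{supp}\Pi_1$ and $r|t|^2_{\Gamma(L)}\ge\beta$. Taking $z=Ft$ in Lemma 1 gives $q(t,r\Gamma(L))\ge1-\beta>\alpha$. Finitely many such $t$ generate all steps toward $L_\infty$. So $L_*\supset L_\infty$ for large $r$, and Theorem 1 gives the upper bound.

For the lower bound take $L=L_\infty$. If $t\in\mathcal T\setminus L$, then $\Gamma(L)t=0$. Also $P_Lt=0$, because $P_L\Gamma(L)=P_L$. Thus $\bar{\mathbf U}t=0$, and $t$ has the same likelihood under $D_0$ as the null loading. It follows that $\pi_j\le p^{-\beta}/(1-p^{-\beta})$. The left side of (10) is at most $p^{\gamma-2\alpha+(1-2\beta)_++o(1)}$, so Proposition 2 applies. ∎

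## 6. DISCUSSION AND LIMITATIONS

Within model (1), and subject to HPC, marginal scores and principal components are enough for optimal efficient prediction at noncritical parameters, provided that they are stratified and iterated. Several restrictions remain.

- The lower bounds need the hypergraph conjecture for every fixed $s$. We have not derived them from ordinary planted clique.
- The noise is Gaussian and isotropic, with known variance. Factors unrelated to the outcome are allowed as coordinates of $U$, but all loadings share the scale $a$, and $M$ is fixed.
- The risk is averaged over random loadings. We do not determine it at critical parameters, nor do we determine the general risk under unlimited computation.
- The results are asymptotic. The strata and data splitting were chosen for the proof, and we make no claim about performance at realistic sample sizes.

## APPENDIX: REMAINING PROOFS

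### A.1 Proof of Lemma 5

Fix an integer $d>\max(2,6/\epsilon)$. Put $B=\lceil p^{1/d}\rceil$ and $K=\lceil B^{1-1/d}\rceil$, so that $1\le(B/K)^d\le B$. Call $x=x_1\otimes\cdots\otimes x_d$ *admissible* if each $x_l\in\{0,1\}^{KB}$ has exactly one 1 in each of $K$ consecutive blocks of length $B$.

**Lemma A.1.** For $Z$ as in Lemma 5, there are random matrices $C_1,\dots,C_M$ such that $(C_1x,\dots,C_Mx)$ has the law of $Z$ for every fixed admissible $x$, and whp $\|C_m\|^2\lesssim B^3\omega(Z)$ for all $m$.

*Proof.* Write $\omega=\omega(Z)$. The row vector $\mathbf 1^T/K^d$ maps every admissible $x$ to 1 and has squared norm $(B/K)^d$. Multiplying it by the columns of $\mathrm EZ$ produces the mean, with squared norm at most $B\omega$.

For the centered part, let $\sigma_j^2=\mathrm E|Z_j|^2\le\omega$. Give row $j$ the largest level $\ell\in\{0,\dots,d\}$ for which $\sigma_j^2\le\omega/B^\ell$. Level $\ell$ has at most $B^{2\ell+2}$ rows. For $\ell<d$ this follows from $\sum_j\sigma_j^4\le\omega^2$, and for $\ell=d$ from $p^2\le B^{2d}$.

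The coordinates of $x_1\otimes\cdots\otimes x_\ell$ split into $K^\ell$ known blocks of length $B^\ell$, each containing exactly one 1. Distribute the rows of level $\ell$ evenly among these blocks. In row $j$, fill its block with independent copies of $Z_j-\mathrm EZ_j$, and put 0 elsewhere. Use independent copies for different rows. The $M$ coordinates of the copies define matrices $G_{\ell,1},\dots,G_{\ell,M}$. Multiplication by $x_1\otimes\cdots\otimes x_\ell$ selects exactly one copy in each row, which gives the required joint law.

Each $G_{\ell,m}$ is block diagonal after permuting coordinates. Its blocks have $B^\ell$ columns, at most $B^{2\ell+2}/K^\ell+1$ rows, and entry variances at most $\omega/B^\ell$. The second fact of Section 5.1 and a union bound give whp

$$\|G_{\ell,m}\|^2\lesssim\omega B^2(B/K)^\ell.$$

Tensor it with $(\mathbf 1^T/K)^{\otimes(d-\ell)}$, so that it acts on $x$. This multiplies its squared norm by $(B/K)^{d-\ell}$. Stack the $d+1$ levels and add the mean part. ∎

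Now take the HPC problem with $s=2d$ and $2dK$ parts of size $B$. The number of parts is $n^{(d-1)/(2d-1)+o(1)}$, as HPC permits. Arrange the parts in $2d$ groups of $K$. The hyperedges with one vertex in each group form a $(KB)^d\times(KB)^d$ matrix of bits. Under the null these are independent fair bits. Under the alternative they equal 1 on the support of $xx'^T$, for admissible $x,x'$, and are fair elsewhere.

Let $\mu=1/\log p$, and let $\varphi$ be the standard normal density. Replace each 1 by an independent $\mathrm N(\mu,1)$ draw. Replace each 0 by an independent draw with density proportional to $(2\varphi(u)-\varphi(u-\mu))_+$. Drawing both candidates in advance makes this step affine in the bit. The discarded negative part lies in $u>(\log2)/\mu$, so a fair bit becomes standard normal up to total variation $e^{-c'\log^2p}$. Up to total error $o(1)$, we obtain a matrix $\mathbf A$ that is standard Gaussian under the null, and $\mu xx'^T$ plus standard Gaussian noise under the alternative.

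Draw $C_m$ and $C_m'$ independently from Lemma A.1, for $Z$ and $Z'$. Define

$$\mathcal L(\mathbf A)=\frac c\mu\sum_{m=1}^MC_m\mathbf AC_m'^T.$$

As a map between Frobenius spaces, whp

$$\|\mathcal L\|\lesssim|c|B^3\sqrt{\omega(Z)\omega(Z')}\lesssim p^{3/d-\epsilon/2},$$

so $\|\mathcal L\|\le1$ for large $p$. On this event, output $\mathcal L(\mathbf A)$ plus independent Gaussian noise with covariance $I-\mathcal{LL}^*$. Otherwise output 0.

Given the $C_m,C_m',x,x'$, the total noise is standard Gaussian. The signal is 0 under the null. Under the alternative it is $c\sum_m(C_mx)(C_m'x')^T$, which has the law of $cZZ'^T$. ∎

### A.2 Proof of Proposition 1

Put $k=p^{1-\beta}$, so that $N=o(k)$. Whp the training signal $\Omega=a\mathbf{UT}^T$ has rank 2 and at most $3k$ nonzero columns. Its second singular value satisfies $\sigma_2(\Omega)^2=(2+o_P(1))rk\log p$.

Let $\hat\Omega$ be the least squares fit to $\mathbf X^{(1)}$ among matrices of rank at most 2 with at most $3k$ nonzero columns. The error has rank at most 4, so the least squares inequality and a union bound give whp

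$$\|\hat\Omega-\Omega\|_F\le4\tau_1\max_{|I|\le6k}\|\mathbf W_I\|\le16\sqrt{k\log p},$$

where $\mathbf W_I$ holds the standardized noise columns indexed by $I$. For large $r$ this is at most $\sigma_2(\Omega)/4$.

The two right singular vectors $\mathbf V$ of $\hat\Omega$ then satisfy $\sigma_2(\Omega\mathbf V)\ge\sigma_2(\Omega)/2$. Hence $\sigma_2(a\mathbf T^T\mathbf V)\ge a\sqrt k/3$, which grows polynomially. The span of $\mathbf V$ thus contains vectors satisfying (8) for $t=e_1,e_2$, with $\eta=0$ and some $\epsilon>0$. Apply step 4 and the final regression with this $\mathbf V$. The arguments of Section 5.2 give risk $R(\mathbb R^2)+o(1)$, which is squared error $1-c_2^2+o(1)$ for $Y$. ∎
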